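\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Repair at the Corner Points of the Tradeoff for Distributed Storage Systems with Clusters and Separate Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under functional repair, the tradeoff between node storage $\alpha$ and repair bandwidth in a system with clusters and separate nodes is a piecewise linear curve. We ask which of its corner points survive when a failed node must be rebuilt exactly. Without clusters, only the two end points do. Consider clusters of size $R\ge2$ and $S$ separate nodes, where any $k\ge S+2R$ nodes recover the file. Each of $d\ge k$ helpers sends $\beta_I$ symbols inside a cluster and $\beta_C$ symbols otherwise, with $\beta_I\ge\beta_C>0$. We prove that the only interior corner that can survive is $\alpha=(d-k+m)\beta_C$, where $m=S+\lfloor (k-S)/R\rfloor$. It survives if and only if $\beta_I\ge\alpha$, although functional repair needs only $\beta_I=\beta_C$ there. The converse covers nonlinear codes, and the code attaining this corner is explicit, with $\beta_C=1$. For $\beta_I\ge\alpha$ and $k\ge S+R$, we also show that the exact and functional tradeoffs coincide if and only if $m\le2$, and we determine the exact tradeoff when $m\le3$ or $d=k$.
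\end{abstract}

\section{Introduction}

A distributed storage system (DSS) keeps a file on $n$ nodes so that any $k$ of them recover it, and it replaces a failed node by downloading from $d$ helpers. The tradeoff between node storage and repair bandwidth was found in \cite{Dimakis} for functional repair, in which the new node may differ from the lost one. Under exact repair, the minimum-bandwidth (MBR) and minimum-storage (MSR) ends of the curve are still achievable \cite{PM,YeBarg}, but no corner between them is \cite{Shah,Tian433,Sasidharan}. The best known exact codes are the cascade and moulin codes \cite{Cascade,Moulin}. They were recently proved optimal when $d=k$ \cite{TianDK}, and optimal among linear codes in general \cite{TianLinear}.

When nodes are grouped in clusters, a helper in the cluster of the failed node can send $\beta_I$ symbols while a remote helper sends only $\beta_C$. The functional tradeoff for $d=n-1$ is given in \cite{Sohn}. Wang, Wang and Luo \cite{WWL} allowed fewer remote helpers and introduced separate nodes, which are studied further in \cite{WWLS,WLS}. The exact codes of \cite{SohnCodes,WWL} concern the ends of the curve. The example in \cite{WWL} has $(\alpha,\beta_I,\beta_C)=(2,2,1)$, so its new node reads the rest of its cluster in full. The cut-set bound does not ask for this, because the capacity is the same with $\beta_I=1$.

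This paper asks what such a full read is worth: which corners of the curve in \cite{WWL} admit exact repair, and how much intra-cluster bandwidth do they need? We assume that separate nodes are repaired at the cross-cluster rate. Let $m$ be the largest number of whole clusters and separate nodes that fit into $k$ nodes. If $k$ is large enough to hold all separate nodes and two clusters, the answer is as follows. The two ends are achievable, the corner $\alpha=(d-k+m)\beta_C$ is achievable precisely when $\beta_I\ge\alpha$, and no other corner is achievable. This distinguished corner also lies on the curve of \cite{Dimakis} without clusters. Thus bandwidth that is useless for functional repair makes an otherwise impossible point exactly repairable. For $\beta_I\ge\alpha$ we also obtain the whole exact tradeoff when $m\le3$ or $d=k$.

Our converse develops the observation of \cite{Shah} that the messages sent by one helper to different nodes must overlap. Our construction combines the operators of moulin codes \cite{Moulin} with the polynomials of Tamo and Barg \cite{TamoBarg}. The closest construction we know is that of Zhou and Zhang \cite{ZhouZhang}, who combined these polynomials with product-matrix codes in the rack-aware model of \cite{Hou}. There a helper is a whole rack that pools its data. Here the remote helpers are arbitrary individual nodes, and nothing is pooled.

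Section~\ref{sec_pre} sets up the model and the problem. Section~\ref{sec_ana} proves the upper bounds, Theorems~\ref{th_gap} and~\ref{th_last}. Section~\ref{sec_code} gives the codes in Theorem~\ref{th_code}, derives the main results in Theorems~\ref{th_main} and~\ref{th_full}, and works out examples. Section~\ref{sec_con} lists what remains open.

\section{Preliminaries and Problem Formulation}\label{sec_pre}

\subsection{Systems with Clusters and Separate Nodes (CSN-DSSs)}

\textbf{Model:} There are $L$ clusters of $R\ge2$ nodes and $S\ge0$ separate nodes, so $n=LR+S$. A \textbf{group} is a cluster or a single separate node. The \textbf{mates} of a node are the other nodes of its group. Each node stores $\alpha$ symbols, and any $k$ nodes recover a file of size $\M$.

A failed node $x$ must be repairable from every set of $d$ other nodes that contains its mates, where $k\le d\le n-1$. Helper $y$ sends $\beta_{yx}$ symbols, with $\beta_{yx}=\beta_I$ for a mate and $\beta_{yx}=\beta_C\le\beta_I$ otherwise. This is the model of \cite{WWL} with $\beta_S=\beta_C$, as in \cite{WWLS}.

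Throughout the paper $k\ge S+R$. Write $k-S=cR+t$ with $0\le t<R$, and put
\[
m\triangleq S+c,\qquad e\triangleq d-k,\qquad \delta\triangleq\beta_I-\beta_C .
\]
Then $c\ge1$, and $L\ge c+1$ because $n>k$.

\subsection{Capacity and Corner Points}

For a node $x$ outside a set $A$, let $a(x|A)$ be the number of mates of $x$ outside $A$. Its \textbf{weight} is
\[
w(x|A)\triangleq(d-|A|)\beta_C+a(x|A)\delta .
\]
The pair $(x,A)$ is \textbf{admissible} if $|A|+a(x|A)\le d$. In that case some helper set of $x$ contains $A$, and the helpers outside $A$ send $w(x|A)$ symbols in total.

\textbf{Reference order:} Let $K$ consist of the separate nodes, the clusters $X_1,\dots,X_c$, and $t$ nodes of a cluster $X_{c+1}$. List $K$ as $v_1,\dots,v_k$ in $R$ \textbf{rounds}. Round $h$ takes one new node from each of $X_1,\dots,X_c$ in turn, and then one from $X_{c+1}$ if $h\le t$. The separate nodes are appended to round $R$. This is the horizontal selection with the vertical order of \cite{WWL}. If $v_i$ is in round $h$, its weight relative to its predecessors is
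\[
w_i=(d-i+1)\beta_C+a_i\delta,\qquad a_i=R-h .
\]

\begin{lemma}\label{lem_cap}
(a) Each node of $K$ forms an admissible pair with its set of predecessors. This remains true if one node of $X_1\cup\dots\cup X_c$ is moved to an earlier position.

(b) The functional capacity is $\C=\sum_{i=1}^k\min\{\alpha,w_i\}$.
\end{lemma}

Part (b) is the capacity formula of \cite{WWL,WWLS} for $S\le1$; see also \cite{WLS}. We include the argument to cover every $S$.

\begin{proof}
(a) If the group of $x$ lies in $K$ and $A\subseteq K$, then $|A|+a(x|A)\le k-1$. The node of $X_{c+1}$ in round $h\le t$ has at most $hc+1$ predecessors in other groups, even after the move. For this node,
\[
|A|+a(x|A)\le hc+R\le cR+h\le k,
\]
where the middle step is $(c-1)(R-h)\ge0$.

(b) By \cite[Section III-A]{WWL}, $\C$ is the minimum of $\sum_i\min\{\alpha,w'_i\}$ over sequences $x_1,\dots,x_k$ of distinct nodes. Here $w_i'$ is the least amount that $x_i$ can receive from helpers other than its predecessors. With $a_i'=a(x_i|\{x_1,\dots,x_{i-1}\})$ we have $w_i'\ge(d-i+1)\beta_C+a'_i\delta$. By (a), equality holds for the reference order.

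If the sequence takes $s_l$ nodes from cluster $l$, then for $1\le j<R$ exactly $\sum_l\min\{s_l,R-j\}$ of the $a_i'$ are at least $j$. The summand is concave and non-decreasing in $s_l\in[0,R]$, and $\sum_l s_l\ge k-S$. Hence $K$ minimizes this count for every $j$, that is,
\begin{equation}\label{eq_dom}
\text{the $i$-th largest of } a'_1,\dots,a'_k \text{ is at least } a_i .
\end{equation}
Any $j$ of the $w'_i$ therefore sum to at least $\sum_{i>k-j}w_i$. Applying this to those $w_i'$ that are below $\alpha$ proves the formula.
\end{proof}

Fix $\M$ and the ratio $\beta_I/\beta_C$, with $\beta_C>0$. Then $w_1>\dots>w_k$, and the tradeoff curve $\C=\M$ has the $k$ \textbf{corner points} $\alpha=w_p$. The MBR point is $p=1$ and the MSR point is $p=k$. The last round has $m$ nodes and starts at
\[
p^*\triangleq k-m+1,\qquad w_{p^*}=(e+m)\beta_C .
\]
We call $p^*$ the \textbf{cluster corner}. Its capacity is $k\alpha-\binom m2\beta_C$ for every $\beta_I\ge\beta_C$.

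\subsection{Problem Formulation}

In an \textbf{exact code}, the file $F$ is uniform on a finite set and has entropy $\M$. Node $x$ stores a function $W_x$ of $F$ with $H(W_x)\le\alpha$. We write $W_A=(W_x)_{x\in A}$, and $W_A$ determines $F$ whenever $|A|=k$. In a repair of $x$, helper $y$ sends a function $P_{y\to x}$ of $W_y$ with entropy at most $\beta_{yx}$, and the $d$ messages determine $W_x$. All functions may be nonlinear, and the messages may depend on the helper set.

The \textbf{exact capacity} $\E$ is the largest $\M$ for which $(\alpha,\beta_I,\beta_C,\M)$ lies in the closed convex cone generated by the parameters of exact codes. This allows scaling, space sharing and limits. A homogeneous linear inequality valid for all exact codes is therefore valid for $\E$. A point of the curve is \textbf{exactly achievable} if $\E=\C$ there. The problem is to decide which corners have this property.

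For an admissible pair, exact repair gives
\begin{equation}\label{eq_rep}
H(W_x|W_A)\le w(x|A).
\end{equation}
By the chain rule,
\begin{equation}\label{eq_cut}
\M\le C_p\triangleq(p-1)\alpha+\sum_{i\ge p}w_i\qquad(1\le p\le k+1).
\end{equation}
The smallest $C_p$ is $\C$, so $\E\le\C$.

\section{Analysis of Exact Repair in CSN-DSSs}\label{sec_ana}

Subsection~\ref{sub_ent} measures the overlap between the messages sent to two nodes. Subsection~\ref{sub_gap} applies this to the corners. Subsection~\ref{sub_last} gives the further bounds needed when $\beta_I\ge\alpha$.

\subsection{Terminologies and Entropy Calculation}\label{sub_ent}

Fix an exact code and a set $G\supset K$ of $d+1$ nodes. A node $x$ whose group lies in $K$ can be repaired from $G\setminus\{x\}$, and $P_{y\to x}$ will refer to that repair. For $2\le p\le k-1$, put
\[
B=\{v_1,\dots,v_p\},\qquad \eps=C_p-\M,\qquad \theta=\alpha-w_p .
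\]
No assumption is made on the sign of $\theta$. Applying (\ref{eq_rep}) along the reference order gives
\begin{equation}\label{eq_B}
(p-1)\alpha+w_p-\eps\le H(W_B)\le(p-1)\alpha+w_p .
\end{equation}

\textbf{Usable nodes:} If $p<p^*$, we call the nodes $y\in(X_1\cup\dots\cup X_c)\setminus B$ usable and set $\omega_y=w(y|B)$. If $p\ge p^*$, we call all $y\in G\setminus B$ usable and set $\omega_y=w_{p+1}=w_p-\beta_C$.

\begin{lemma}\label{lem_mi}
Every usable node $y$ satisfies $I(W_y;W_B)\le\alpha-\omega_y+\eps$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq_By}
\M\le H(W_B,W_y)+\sum_{i>p}w_i-\omega_y .
\end{equation}

\noindent$\bullet$ If $p<p^*$, move $y$ to position $p+1$. All pairs remain admissible by Lemma~\ref{lem_cap}(a). The total weight of $K\setminus B$ is unchanged, because each group contributes the same values of $a(\cdot|\cdot)$ in any order. Apply (\ref{eq_rep}) to the nodes after $y$.

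\noindent$\bullet$ If $p\ge p^*$, follow $B$ and $y$ by any $k-p-1$ other nodes of $K\setminus B$. Their mates all lie in $B$, so the pairs are admissible and the weights are $w_{p+2},\dots,w_k$. Apply (\ref{eq_rep}) to these nodes.

Now (\ref{eq_By}) and the upper bound in (\ref{eq_B}) give $H(W_y|W_B)\ge\omega_y-\eps$. Since $H(W_y)\le\alpha$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem_two}
Let $x,x'\in B$ be distinct nodes whose groups lie in $K$, each with exactly $a_p$ mates outside $B$. For a usable node $y$, put $g_y=\beta_{yx}+\beta_{yx'}+\omega_y-\alpha$. Then every set $Y$ of usable nodes satisfies
\begin{equation}\label{eq_two}
(3|Y|+1)\,\eps\ \ge\ \theta-\beta_{x'x}+\sum_{y\in Y}g_y .
\end{equation}
\end{lemma}

\begin{proof}
Let $T_x=(P_{y\to x})_{y\in G\setminus B}$. The budgets of these messages sum to $(d+1-p)\beta_C+a_p\delta=w_p$. By (\ref{eq_B}), $H(W_x|W_{B\setminus\{x\}})\ge w_p-\eps$. Since $T_x$ and $W_{B\setminus\{x\}}$ determine $W_x$,
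\[
H(T_x|W_B)=H(T_x|W_{B\setminus\{x\}})-H(W_x|W_{B\setminus\{x\}})\le\eps .
\]
The same holds for $x'$. Both messages of a node $y\in Y$ are functions of $W_y$, so Lemma~\ref{lem_mi} gives
\begin{equation}\label{eq_pair}
H(P_{y\to x},P_{y\to x'})\le I(W_y;W_B)+2\eps\le\beta_{yx}+\beta_{yx'}-g_y+3\eps .
\end{equation}
Given $W_{B\setminus\{x,x'\}}$, we can recover $W_x$ from $P_{x'\to x}$ and $T_x$, and then $W_{x'}$ from $T_{x'}$. Hence
\begin{align*}
\alpha+w_p-\eps&\overset{(a)}\le H(W_x,W_{x'}|W_{B\setminus\{x,x'\}})
\le\beta_{x'x}+\sum_{y\in G\setminus B}H(P_{y\to x},P_{y\to x'})\\
&\overset{(b)}\le\beta_{x'x}+2w_p-\sum_{y\in Y}(g_y-3\eps).
\end{align*}
Step (a) uses (\ref{eq_B}). Step (b) uses (\ref{eq_pair}) on $Y$ and the message budgets elsewhere. Rearranging gives (\ref{eq_two}).
\end{proof}

\subsection{The Gaps at the Corner Points}\label{sub_gap}

\begin{theorem}\label{th_gap}
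Let $2\le p\le k-1$.

(a) Suppose that $p>p^*$, or that $p<p^*$ and $k\ge S+2R$. If $\alpha=w_p+\theta$ with $0\le\theta\le\beta_C$, then
\[
\E\le\C-\frac{\beta_C-\theta}{7}.
\]

(b) If $p=p^*$ and $\alpha=w_{p^*}$, then
\[
\E\le\C-\frac{\alpha-\beta_I}{3(e+m)+1}.
\]
\end{theorem}

\begin{proof}
Since $w_{p-1}\ge w_p+\beta_C$, we have $\C=C_p$ in both parts. Inequality (\ref{eq_two}) is linear in the parameters and holds for every code, so it holds with $\eps=\C-\E$. It remains to choose $x$, $x'$ and $Y$.

\noindent\textbf{Part (a):} In each case below, $|Y|=2$ and the right side of (\ref{eq_two}) equals $\beta_C-\theta$.

\noindent$\bullet$ Let $p>p^*$. Take $x=v_{p-1}$ and $x'=v_p$, which belong to different groups, both contained in $B$. As $|G\setminus B|=d+1-p\ge2$, we may take any two nodes of $G\setminus B$ for $Y$. Then $\beta_{x'x}=\beta_C$, and both nodes have $g_y=\beta_C-\theta$.

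In the other two cases $c\ge2$, and $v_p$ lies in a round $h<R$. Take $Y=\{y_1,y_2\}$ with $y_1\in X_1\setminus B$ and $y_2\in X_2\setminus B$.

\noindent$\bullet$ Let $v_p\notin X_1$. Then $B$ has $h$ nodes in each of $X_1$ and $X_2$. Take $x\in X_1\cap B$ and $x'\in X_2\cap B$. Here $\beta_{x'x}=\beta_C$ and $\omega_{y_1}=\omega_{y_2}=w_p-\beta_I$. Each $y_i$ is a mate of exactly one of $x,x'$, so $g_{y_1}=g_{y_2}=\beta_C-\theta$.

\noindent$\bullet$ Let $v_p\in X_1$. Then $h\ge2$ because $p\ge2$, and $B$ has $h$ nodes in $X_1$ and $h-1$ in $X_2$. Take $x,x'\in X_1\cap B$. Here $\beta_{x'x}=\beta_I$, $\omega_{y_1}=w_p-\beta_I$ and $\omega_{y_2}=w_p-\beta_C$. So $g_{y_1}=\beta_I-\theta$ and $g_{y_2}=\beta_C-\theta$.

\noindent\textbf{Part (b):} Now $X_1\subseteq B$ and $\theta=0$. Take $x,x'\in X_1$ and $Y=G\setminus B$. Then $|Y|=e+m$ and every $g_y$ equals $\beta_C$. The right side of (\ref{eq_two}) is $(e+m)\beta_C-\beta_I=\alpha-\beta_I$.
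\end{proof}

The proof shows why $p^*$ is special. The total overlap $\sum g_y$ must be paid for by the single message from $x'$ to $x$. At the corners in part (a), the overlap exceeds that message whatever $\beta_I$ is. At $p^*$ the message grows with $\beta_I$ and the overlap does not.

\subsection{Bounds from the Last Round}\label{sub_last}

Let $A=\{v_1,\dots,v_{k-m}\}$, let $x_1,\dots,x_m$ be the last round, and put $N=\M-(k-m)\alpha$. Then $N_0\triangleq H(F|W_A)\ge N$.

Given $W_A$, any $m$ nodes of $G\setminus A$ determine the file, and each $x_i$ is repaired with $\beta_C$ symbols from each other node of $G\setminus A$. The $e+1$ nodes of $G\setminus K$ need not have such a repair. We check that the homogeneous bounds for $k=3$ \cite{Tian433,Sasidharan} and for $d=k$ \cite{TianDK} hold without it.

\begin{theorem}\label{th_last}
Every exact code satisfies the following bounds.

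(a) If $m=3$, then $(2e+3)N\le(3e+4)\alpha+(3e^2+8e+6)\beta_C$.

(b) If $d=k$, then $\binom{j+1}2N\le(m+1)\binom j2\alpha+\binom{m+1}2\beta_C$ for $1\le j\le m$.
\end{theorem}

\begin{proof}
\textbf{Part (a):} All entropies are conditioned on $W_A$. Let $\eta=H(W_{x_1},W_{x_2})$. The repair of $x_3$ gives $\eta\ge N_0-(e+1)\beta_C$. For $i=1,2$, let $T_i$ be the $e+2$ messages sent to $x_i$ by $x_3$ and by $G\setminus K$. As in Lemma~\ref{lem_two},
\[
H(T_i|W_{x_1},W_{x_2})\le(e+2)\beta_C-(\eta-\alpha).
\]
For $y\in G\setminus K$, the nodes $x_1,x_2,y$ determine the file, so $I(W_y;W_{x_1},W_{x_2})\le\alpha+\eta-N_0$. Therefore
\[
H(P_{y\to x_1},P_{y\to x_2})\le3\alpha-N_0-\eta+2(e+2)\beta_C\le3\alpha-2N_0+(3e+5)\beta_C .
\]
These $e+1$ pairs, together with $W_{x_3}$ and $P_{x_2\to x_1}$, determine $W_{x_1}$, then $W_{x_2}$, and so the file. Hence
\[
N_0\le\alpha+\beta_C+(e+1)\big(3\alpha-2N_0+(3e+5)\beta_C\big),
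\]
which gives (a).

\noindent\textbf{Part (b):} We use inequality (9) of \cite{TianDK}. Suppose a finite file $F'$, with any distribution, is stored on $\nu\ge2$ nodes $W'_1,\dots,W'_\nu$, any $\nu-1$ of which determine it. Suppose each $W'_l$ is determined by messages $P'_{i\to l}$ $(i\ne l)$, where $P'_{i\to l}$ is a function of $W'_i$. Then
\[
\sum_{i<l}H(P'_{i\to l})+\binom j2\sum_iH(W'_i)\ge\binom{j+1}2H(F')\qquad(1\le j\le\nu-1).
\]
Condition on a value of $W_A$, and apply this to the nodes $y,x_1,\dots,x_m$ in that order, where $G\setminus K=\{y\}$. We repair $y$ by sending it all of $W_{x_1},\dots,W_{x_m}$. These messages do not occur in the sum, because $y$ comes first. Averaging over the value of $W_A$ gives (b).
\end{proof}

\section{Code Constructions and Numerical Results}\label{sec_code}

\subsection{Codes for $\beta_I=\alpha$}

For $0\le\mu\le m$, with $0^0=1$, define
\[
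\alpha_\mu=\sum_{j=0}^{\mu}e^{\mu-j}\binom mj,\qquad
\beta_\mu=\sum_{j=1}^{\mu}e^{\mu-j}\binom{m-1}{j-1},\qquad
\M_\mu=k\alpha_\mu-\binom m{\mu+1}.
\]
We call $\mu$ the \textbf{mode}. Let $\mathbb F_q$ be a field with $q>n$ and $R\mid q-1$.

\textbf{Node vectors:} Identify the nodes with distinct elements of $\mathbb F_q$, so that each cluster is a coset of the subgroup of order $R$ in $\mathbb F_q^*$. Let $U$ be the dual of the space of polynomials in $\xi$ of degree less than $d$, and let $u_x\in U$ be evaluation at $x$. Let $g(\xi)$ be the product of $\xi-x$ over the separate nodes $x$. Define two subspaces of $U$:
\begin{align*}
V&=\text{the annihilator of all polynomials of degree less than }k,\\
U_0&=\text{the annihilator of }\{g(\xi)\xi^i:\ 0\le i<k-S,\ R\nmid i+1\}.
\end{align*}
The second set consists of $k-m$ independent polynomials of degree less than $k$. Thus $V\subseteq U_0$, $\dim V=e$ and $\dim U_0=e+m$.

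\begin{lemma}\label{lem_vec}
Any $d$ of the vectors $u_x$ form a basis of $U$, and any $k$ of them span a complement of $V$. For every group $X$, the space $U_0$ contains a nonzero vector $s_X=\sum_{x\in X}\lambda_xu_x$ with all $\lambda_x\ne0$.
\end{lemma}

\begin{proof}
The first two claims follow from polynomial interpolation. For a separate node $x$, take $s_X=u_x$, which lies in $U_0$ because $g(x)=0$. For a cluster, take $\lambda_x=x/g(x)$. Then $s_X(g\xi^i)=\sum_{x\in X}x^{i+1}$, which vanishes when $R\nmid i+1$. Finally, $s_X\ne0$ because $R\le d$.
\end{proof}

\textbf{Tensor spaces:} We now use the spaces and operators of \cite{Moulin}, built on the subspace $U_0$ rather than on $U$. Choose a decomposition $U_0=V\oplus Z$, and put $\A_{-1}=0$ and
\[
\A_\mu=\bigoplus_{i=0}^{\mu}V^{\otimes i}\otimes\Lambda^{\mu-i}Z,\qquad\text{so that}\qquad
\A_{\mu+1}=(V\otimes\A_\mu)\oplus\Lambda^{\mu+1}Z .
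\]
Then $\dim\A_\mu=\alpha_\mu$. Fix a basis $b_1,\dots,b_{e+m}$ of $U_0$ whose first $e$ vectors span $V$ and whose other vectors span $Z$. Let $b_l^*$ be the coordinate functionals.

For $s=v+z\in V\oplus Z$, we define recursively a linear map $\partial_s$ that raises the degree by one, and linear maps $\iota_l$ that lower it by one. For $\zeta\in\Lambda^jZ$, $v'\in V$ and $a\in\A_j$, set
\begin{align*}
\partial_s\zeta&=v\otimes\zeta+z\wedge\zeta,&\partial_s(v'\otimes a)&=v\otimes v'\otimes a-v'\otimes\partial_sa,\\
\iota_l\zeta&=0,&\iota_l(v'\otimes a)&=b_l^*(v')\,a&&(l\le e),\\
\iota_l\zeta&=\text{contraction of $\zeta$ with }b_l^*,&\iota_l(v'\otimes a)&=-v'\otimes\iota_la&&(l>e).
\end{align*}

\begin{lemma}\label{lem_op}
We have $\partial_s^2=0$ and $\iota_l\partial_s+\partial_s\iota_l=b_l^*(s)\,\mathrm{id}$. If $s\ne0$, then $\dim\partial_s\A_{\mu-1}=\beta_\mu$.
\end{lemma}

\begin{proof}
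Expanding the definitions gives $\partial_s^2\zeta=0$ and $\partial_s^2(v'\otimes a)=v'\otimes\partial_s^2a$. So $\partial_s^2=0$ by induction. Let $D_l=\iota_l\partial_s+\partial_s\iota_l$.

\noindent$\bullet$ If $l\le e$, then $D_l\zeta=b_l^*(v)\zeta$. Also $D_l(v'\otimes a)=b_l^*(v)\,v'\otimes a$, since the two terms $\pm b_l^*(v')\partial_sa$ cancel.

\noindent$\bullet$ If $l>e$, then $D_l\zeta=\iota_l(z\wedge\zeta)+z\wedge\iota_l\zeta=b_l^*(z)\zeta$. Also $D_l(v'\otimes a)=v'\otimes D_la$, and induction applies.

If $s\ne0$, some $D_l$ is a nonzero scalar, so $\ker\partial_s=\operatorname{im}\partial_s$. The numbers $r_\mu=\dim\partial_s\A_{\mu-1}$ therefore satisfy $r_0=0$ and $r_\mu+r_{\mu+1}=\alpha_\mu$. By Pascal's rule, the $\beta_\mu$ satisfy the same recursion.
\end{proof}

\begin{theorem}\label{th_code}
For $0\le\mu\le m$ there is an explicit linear exact code over $\mathbb F_q$ with
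\[
(\alpha,\beta_I,\beta_C,\M)=(\alpha_\mu,\alpha_\mu,\beta_\mu,\M_\mu).
\]
\end{theorem}

\begin{proof}
\textbf{Encoding procedure:} Define $\nabla:\A_{\mu+1}\to U\otimes\A_\mu$ by $\nabla a=\sum_lb_l\otimes\iota_la$. The linear functionals $\phi$ on $U\otimes\A_\mu$ that vanish on the image of $\nabla$ form a space of dimension at least
\[
d\alpha_\mu-\dim\A_{\mu+1}=d\alpha_\mu-e\alpha_\mu-\binom m{\mu+1}=\M_\mu .
\]
The file is an element $\phi$ of a fixed subspace of dimension $\M_\mu$. Node $x$ stores the restriction of $\phi$ to $u_x\otimes\A_\mu$, which takes $\alpha_\mu$ symbols.

\noindent\textbf{Repair procedure:} Suppose that a node $x$ of the group $X$ fails, and put $s=s_X$. Its mates send all their data. Every other helper $y$ sends the restriction of $\phi$ to $u_y\otimes\partial_s\A_{\mu-1}$, which takes $\beta_\mu$ symbols. The $d$ helper vectors span $U$, so the new node learns $\phi$ on $U\otimes\partial_s\A_{\mu-1}$. For $a\in\A_\mu$, Lemma~\ref{lem_op} gives
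\[
s\otimes a=\nabla\partial_sa+\sum_lb_l\otimes\partial_s\iota_la .
\]
The functional $\phi$ vanishes on the first term and is known on the second. So the new node knows
\[
\phi(s\otimes a)=\sum_{x'\in X}\lambda_{x'}\phi(u_{x'}\otimes a).
\]
It subtracts the terms of its mates and divides by $\lambda_x$.

\noindent\textbf{Reconstruction:} Suppose that $k$ nodes store zero. Then $\phi$ vanishes on $Q\otimes\A_\mu$ for a complement $Q$ of $V$ in $U$. By linearity, it suffices to show that $\phi=0$.

Write $\A^{(i)}=V^{\otimes i}\otimes\Lambda^{\mu-i}Z$ and $\A^{(\mu+1)}=0$. Assume that $\phi$ vanishes on $U\otimes\A^{(i+1)}$, which is true for $i=\mu$. For $v\in V$ and $a\in\A^{(i)}$,
\[
\nabla(v\otimes a)=v\otimes a-\sum_{l>e}b_l\otimes(v\otimes\iota_la),
\]
and the sum lies in $U\otimes\A^{(i+1)}$. Hence $\phi$ vanishes on $V\otimes\A^{(i)}$, and so on $(Q+V)\otimes\A^{(i)}=U\otimes\A^{(i)}$. Downward induction on $i$ gives $\phi=0$.
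\end{proof}

Mode $1$ has $\alpha=e+m$, $\beta_C=1$ and $\M=k\alpha-\binom m2$, which is the cluster corner. Mode $0$ uses no cross-cluster traffic, and for $S=0$ it is a Tamo--Barg code. Mode $m$ is an MSR code with $\alpha=(e+1)^m$.

\subsection{The Exactly Achievable Points}

\begin{theorem}\label{th_main}
Let $R\ge2$, $S+2R\le k\le d\le n-1$ and $\beta_I\ge\beta_C=\beta_S>0$. The corner $\alpha=w_p$ is exactly achievable if and only if
\[
p=1,\qquad\text{or}\qquad p=k,\qquad\text{or}\qquad p=k-m+1\ \text{ and }\ \beta_I\ge(d-k+m)\beta_C .
\]
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{th_gap} with $\theta=0$. When $\beta_I\ge(e+m)\beta_C$, mode $1$ of Theorem~\ref{th_code} attains $p=p^*$. A homogeneous $(n,k,d)$ MSR code \cite{YeBarg} has $\alpha=(e+1)\beta_C$ and $\M=k\alpha$, so it attains $p=k$.

For $p=1$ we follow the idea of \cite{SohnCodes}. The MBR code of \cite{PM} has parameters $\big(d,1,1,\sum_{i=1}^k(d-i+1)\big)$. For a second code, take an MDS code of length $L\binom R2$ and dimension $\sum_ia_i$. Assign its symbols to the pairs of mates, and store each symbol on both nodes of its pair. Any $k$ nodes hold $\sum_ia_i'$ distinct symbols, which is enough by (\ref{eq_dom}). This code has parameters $(R-1,1,0,\sum_ia_i)$. Combining the two codes with weights $\beta_C$ and $\delta$ gives $\alpha=w_1$ and $\M=\sum_iw_i$.
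\end{proof}

\begin{theorem}\label{th_full}
Let $k\ge S+R$, and consider parameters with $\beta_I\ge\alpha$.

(a) $\E=\C$ if $\alpha\ge(e+m)\beta_C$, and $\E<\C$ if $(e+2)\beta_C\le\alpha<(e+m)\beta_C$.

(b) If $m\le3$ or $d=k$, then
\[
\E=\max\Big\{\sum_{\mu=0}^m\rho_\mu\M_\mu:\ \rho_\mu\ge0,\ \sum_\mu\rho_\mu\alpha_\mu\le\alpha,\ \sum_\mu\rho_\mu\beta_\mu\le\beta_C\Big\}.
\]

(c) $\E=\C$ for all such parameters if and only if $m\le2$.
\end{theorem}

\begin{proof}
Since $\beta_I\ge\alpha$, Theorem~\ref{th_code} makes every combination in (b) achievable, for any $m$ and $d$. Mode $\mu$ has $N=m\alpha_\mu-\binom m{\mu+1}$. The bounds (\ref{eq_cut}) for $p=p^*$ and $p=k$ read
\begin{equation}\label{eq_ends}
N\le\sum_{j=1}^m(e+j)\beta_C,\qquad N\le(m-1)\alpha+(e+1)\beta_C .
\end{equation}

\noindent\textbf{Part (a):} Modes $0$ and $1$ both meet the first bound in (\ref{eq_ends}), and their combinations cover the range $\alpha\ge(e+m)\beta_C$. The strict inequality is Theorem~\ref{th_gap}(a) for $p^*<p\le k-1$.

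\noindent\textbf{Part (b):} If $\beta_C\ge\alpha/(e+1)$, mode $m$ gives $\M=k\alpha$, which is optimal. The ratio $\beta_\mu/\alpha_\mu$ equals $0$ at $\mu=0$ and $1/(e+1)$ at $\mu=m$. So any other pair $(\alpha,\beta_C)$ is a non-negative combination of the pairs of two consecutive modes. It suffices to find, for every two consecutive modes, a linear upper bound that both meet.

\noindent$\bullet$ For $m\le3$, modes $0$ and $1$ meet the first bound in (\ref{eq_ends}), and mode $m$ meets the second. If $m=2$, mode $1$ has $(\alpha,\beta_C,N)=(e+2,1,2e+3)$ and also meets the second. If $m=3$, modes $1$ and $2$ have
\[
(\alpha,\beta_C,N)=(e+3,\,1,\,3e+6)\quad\text{and}\quad(e^2+3e+3,\,e+2,\,3e^2+9e+8).
\]
Both meet Theorem~\ref{th_last}(a), and mode $2$ meets the second bound in (\ref{eq_ends}).

\noindent$\bullet$ For $d=k$, mode $\mu$ has $\alpha=\binom m\mu$, $\beta_C=\binom{m-1}{\mu-1}$ and $N=\mu\binom{m+1}{\mu+1}$. Its slack in Theorem~\ref{th_last}(b) is $\frac12\binom{m+1}{\mu+1}(\mu-j)(\mu-j+1)$, which vanishes for $\mu=j-1$ and $\mu=j$.

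\noindent\textbf{Part (c):} For $m\le2$, Part (b) used only the bounds (\ref{eq_cut}), so $\E=\C$. For $m\ge3$ and $\beta_C>0$, the second range in (a) is not empty.
\end{proof}

\subsection{Numerical Examples}

\textbf{A code at the cluster corner:} Take $(n,k,L,R,S)=(6,4,3,2,0)$ and $d=5$. The clusters are the sets $\{x,-x\}$ in $\mathbb F_7^*$. In mode $1$, the file is $(f_1,\dots,f_{11})$ and node $x$ stores
\[
W_x=(1,x,x^2,x^3,x^4)
\begin{pmatrix}f_1&f_2&f_3\\ f_4&f_5&f_6\\ f_7&f_8&f_9\\ f_5&f_{10}&f_{11}\\ f_6&f_{11}&0\end{pmatrix}.
\]
Any four nodes determine the third column, hence the last row, and then the whole matrix. To repair $x$, each remote helper $y$ sends $W_y(1,x^2,0)^t$, and the mate sends $W_{-x}$. Interpolation gives
\[
(f_4+x^2f_5,\ f_5+x^2f_{10},\ f_6+x^2f_{11})=\frac{W_x-W_{-x}}{2x},
\]
and hence $W_x$. Functional repair reaches this point $(\alpha,\beta_C,\M)=(3,1,11)$ with $\beta_I=1$. By Theorem~\ref{th_main}, exact repair needs $\beta_I\ge3$.

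\textbf{The configurations of \cite{WWL}:} The curves plotted there for $(n,k,L,R,S)=(12,8,3,4,0)$ have $\beta_I=2\beta_C$ and $d=9,10,11$. Their cluster corners require $\beta_I/\beta_C\ge3,4,5$, respectively, so none of their interior corners is exactly achievable. With $d=8$ the ratio $2$ suffices, and mode $1$ gives $(\alpha,\beta_C,\M)=(2,1,15)$ over $\mathbb F_{13}$. The code example in \cite{WWL} has $(6,4,2,3,0)$ and $d=5$, so $m=1$ and its cluster corner is its MSR point. Mode $1$ realizes its parameters over $\mathbb F_7$ and repairs all six nodes.

\textbf{Influence of separate nodes:} Let $L=3$, $R=4$, $k=d=8$ and $\beta_I\ge\alpha$. With at most one separate node, $m=2$ and $\E=\C$. A second separate node makes $m=3$. At $\alpha=2$ and $\beta_C=1$ we then have $\C=15$ and $\E=44/3$.

\textbf{The condition $k\ge S+2R$:} This condition cannot simply be dropped from Theorem~\ref{th_main}. Take $(n,k,L,R,S)=(6,3,2,3,0)$ and $d=5$. Store two $(3,2)$ parity codewords in each cluster, and let each of the nine cross-cluster pairs share one symbol. Any three nodes hold $13$ independent combinations of the $17$ free symbols. Over a large field, a generic subcode of dimension $13$ is therefore an exact code with parameters $(5,2,1,13)$. It attains the interior corner $p=2$, whereas $p^*=3$.

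\section{Conclusion and Future Work}\label{sec_con}

For CSN-DSSs with $\beta_S=\beta_C$ and $k\ge S+2R$, we have determined which corners of the tradeoff admit exact repair. Besides the two ends there is one more, and it is available precisely when the new node can read its whole cluster. Under that bandwidth condition, the same family of codes gives the complete exact tradeoff for $m\le3$ and for $d=k$.

We have not classified all achievable points between the corners, or the corners when $k<S+2R$ or $\beta_S\ne\beta_C$. We also do not know whether the formula in Theorem~\ref{th_full}(b) holds when $m\ge4$ and $d>k$.

\end{document}
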